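# LYAPUNOV'S CONVEXITY THEOREM FOR DIRICHLET SET FUNCTIONS AND VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *To each Borel set we attach finitely many continuous linear observations of the solution of a Dirichlet problem posed on that set. This set function is in general neither additive nor weakly continuous. For a coercive regular symmetric Dirichlet form, we prove that its range is compact and convex for all nonnegative loads and all observations if and only if points have zero capacity. Lyapunov's theorem is the case of order zero. For symmetric uniformly elliptic operators on bounded open sets in dimension at least two, compactness holds for a load of any sign and under an upper bound on the volume. For the Laplacian on a bounded planar domain, it fails for suitable observations of any two independent smooth square integrable loads, one of which is nonnegative. For one load, we deduce the existence of cone-optimal sets without monotonicity and, for a nonnegative load and convex data satisfying Slater's condition, an exact duality.*

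Keywords: Set vector function, Lyapunov's theorem, Dirichlet problem, cone-optimal solution, dual problem.

**Résumé.** – *À chaque borélien on associe un nombre fini d'observations linéaires continues de la solution d'un problème de Dirichlet posé sur cet ensemble. Pour une forme de Dirichlet symétrique, régulière et coercive, l'image obtenue est compacte et convexe pour toute charge positive et toutes observations si et seulement si les points sont de capacité nulle. Dans le cas elliptique, sur un ouvert borné en dimension au moins deux, la compacité subsiste pour une charge de signe quelconque. Elle peut disparaître dans le plan pour deux charges. On en déduit des théorèmes d'existence et de dualité en optimisation vectorielle.*

Mots clés : Fonction vectorielle d'ensemble, théorème de Lyapunov, problème de Dirichlet, solution cône-optimale, problème dual.

## 1. INTRODUCTION

In all that follows, $\Omega$ is a locally compact separable metric space, $\mathcal A$ its Borel σ-algebra and $\mu$ a positive Radon measure with full support. We are given a regular symmetric Dirichlet form $(\mathcal E,V)$ on $L^2(\mu)$ (*see* [9]) and write $\mathcal E(v)=\mathcal E(v,v)$. The form is assumed coercive: $\mathcal E(v)\ge c\int v^2d\mu$ for some $c>0$. Thus $\mathcal E$ makes $V$ a separable Hilbert space, whose dual is written $V'$. A set of zero capacity is called *polar*, and q.e. means outside a polar set. Elements of $V$ are always taken in a Borel quasi-continuous version.

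We fix a *load* $f\in V'$ and write $f\ge0$ if $\langle f,v\rangle\ge0$ for all $v\ge0$. For $A\in\mathcal A$ let $V_A=\{v\in V: v=0\text{ q.e. off }A\}$. The *state* of $A$ is the solution of
$$u_A\in V_A,\qquad \mathcal E(u_A,\varphi)=\langle f,\varphi\rangle\quad\forall\varphi\in V_A .$$
An *observation* is a continuous linear map $T:V\to\mathbb R^p$. We study the range of the set vector function
$$X(A)=Tu_A,\qquad A\in\mathcal A .$$
Here are three examples.

a) *Order zero*: $\mu$ is finite, $V=L^2(\mu)$, $\mathcal E(u,v)=\int uv\,d\mu$ and $f=1$. The polar sets are the null sets, $u_A$ is the indicator $I_A$, and $X$ is a vector measure.

b) *The elliptic case*: $\Omega\subset\mathbb R^d$ is bounded and open, $d\ge2$, $\mu$ is Lebesgue measure, $V=H^1_0(\Omega)$ and $\mathcal E(u,v)=\int \kappa\nabla u\cdot\nabla v$. The matrix $\kappa(x)$ is symmetric, measurable, bounded and uniformly positive definite. Points are polar.

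c) The fractional Laplacian $(-\Delta)^s$, $0<s<1$, on a bounded open subset of $\mathbb R^d$. Points are polar if and only if (iff) $2s\le d$.

In case a), Lyapunov's theorem [15] says that the range is compact and convex when $\mu$ is atomless. For non-additive set functions, Morris in [16] and Chou, Hsia and Lee in [5] used an approximate substitute, namely sequences of sets whose indicators tend weakly to $\alpha I_A+(1-\alpha)I_B$. Hsia and Lee in [11] and Kouada in [12] built a theory of vector optimization on it.

That theory leaves two difficulties. First, it controls only the closure of the range. Closedness has to be assumed in order to obtain solutions (Remark 11 in [12]), and the dual problems have to be intersected with the unknown range (Propositions 13 and 20 in [12]). Second, [12] requires weak continuity with respect to $I_A$, although it is motivated by design problems for physical fields. In case b), removing a piece of hyperplane from $A$ can change $u_A$ without changing $I_A$ as an element of $L^\infty$.

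In case b) the following is known. Weak limits of states solve Dirichlet problems involving a measure (Dal Maso and Mosco [7], Dal Maso and Garroni [6]). For $f\ge0$ they form a convex set (Chipot and Dal Maso [4]). The corresponding facts in potential theory are Mokobodzki's description of extreme representing measures [17] and their density, proved by Hansen and Netuka [10]. Optimal sets need not exist [1]. They do exist for monotone costs (Buttazzo and Dal Maso [2]) and for a single linear cost with data of any sign (Buttazzo and Velichkov [3]). These results do not say whether several prescribed values can be taken by one set. The closest exact statement known to us is in discrete time: Feinberg and Piunovskiy [8] show that deterministic policies attain all performance vectors of atomless discounted Markov decision processes.

We prove that Lyapunov's conclusion holds for all $f\ge0$ and all $T$ exactly when points are polar (Theorem 6). In the elliptic case, the range is compact for every $f$, also under an upper bound on the volume (Theorem 8). The restriction to one load cannot be removed (Theorem 9). To our knowledge these statements are new. The extreme point scheme is that of Lindenstrauss [13]. What makes it work here is Lemma 4, which finds straight segments of relaxed states although the state depends nonlinearly on the design.

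The scalar product of two Euclidean vectors is written $xy$. Section 2 is devoted to the range of $X$, and Section 3 to existence and duality in vector optimization.

## 2. RANGE OF A DIRICHLET SET VECTOR FUNCTION

We use the following standard facts (Sections 1.4, 2.1 and 2.2 in [9]).

(F1) An inequality between elements of $V$ that holds a.e. holds q.e. A convergent sequence in $V$ has a subsequence converging q.e.

(F2) $V$ is a lattice and $\mathcal E(v^+)\le\mathcal E(v)$. For a constant $c\ge0$, we have $(v-c)^+\in V$ and $\mathcal E(v,(v-c)^+)\ge\mathcal E((v-c)^+)$.

(F3) Every $\sigma\ge0$ in $V'$ is given by a positive Radon measure vanishing on polar sets: $\langle\sigma,v\rangle=\int v\,d\sigma$ for all $v\in V$.

(F4) $V\cap C_c(\Omega)$ is uniformly dense in $C_c(\Omega)$. Every open set is of the form $\{\psi>0\}$ with $\psi\in V$ continuous and nonnegative.

**1. Definitions:** a) $\mathcal O$ is the family of the sets $\{\psi>0\}$, $\psi\in V$. We call them *quasi-open*.

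b) $\mathcal M$ is the set of Borel measures $\nu:\mathcal A\to[0,+\infty]$ vanishing on polar sets. For $S\in\mathcal A$, the measure $\infty_S\in\mathcal M$ is $0$ on sets meeting $S$ in a polar set and $+\infty$ on all others.

c) For $\nu\in\mathcal M$, the space $V_\nu=V\cap L^2(\nu)$ is a Hilbert space by (F1). Let $u_\nu\in V_\nu$ solve
$$\mathcal E(u_\nu,\varphi)+\int u_\nu\varphi\,d\nu=\langle f,\varphi\rangle\quad\forall\varphi\in V_\nu. \tag{1}$$
The set of *relaxed states* is $\mathcal R=\{u_\nu:\nu\in\mathcal M\}$. The states $u_A$, obtained for $\nu=\infty_{\Omega\setminus A}$, are called *classical*.

d) For $u\in V$ we put $\sigma_u=f-\mathcal E(u,\cdot)\in V'$. □

**2. Remarks:** a) We have $\mathcal E(u)\le\langle f,u\rangle$ on $\mathcal R$, with equality for classical states. So $\mathcal R$ is bounded and its weak topology is metrizable.

b) The quasi-open set $A\cap\{u_A\ne0\}$ has the same state as $A$. Hence $X(\mathcal A)=X(\mathcal O)$.

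c) We quote two results for the elliptic case. Every sequence in $\mathcal M$ has a subsequence $(\nu_n)$ such that, for some $\nu\in\mathcal M$, $u_{\nu_n}\to u_\nu$ weakly for every load [6, 7]. Hence $\mathcal R$ is weakly compact for every $f$. Moreover, for the Laplacian and any $\nu\in\mathcal M$, there are open sets $A_n$ such that $u_{A_n}\to u_\nu$ weakly for every load in $L^2$ ([7], and Proposition 2.10 in [1]). □

The next description is known in the elliptic case [4].

**3. PROPOSITION:** *If $f\ge0$, then $\mathcal R=\{u\in V: u\ge0,\ \sigma_u\ge0\}$. In particular $\mathcal R$ is convex and weakly compact.* □

*Proof:* Let $u=u_\nu$. Taking $\varphi=u^-$ in (1) and using (F2), we get
$$0\le\langle f,u^-\rangle\le\mathcal E(u,u^-)\le-\mathcal E(u^-),$$
so $u\ge0$.

Let $\psi\ge0$ be in $V$, let $t>0$ and put $y=(u-t\psi)^+$. Since $0\le y\le u$, we have $y\in V_\nu$ and $\int y^2d\nu\le\int u^2d\nu$. Also $\mathcal E(y)\le\mathcal E(u-t\psi)$ and $\langle f,y\rangle\ge\langle f,u-t\psi\rangle$. As $u$ minimizes $\frac12\mathcal E(v)+\frac12\int v^2d\nu-\langle f,v\rangle$ on $V_\nu$, it follows that
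$$\tfrac12\mathcal E(u)-\langle f,u\rangle\le\tfrac12\mathcal E(u-t\psi)-\langle f,u-t\psi\rangle .$$
Dividing the difference by $t$ and letting $t\to0$ gives $\langle\sigma_u,\psi\rangle\ge0$.

Conversely, let $u\ge0$ and $\sigma_u\ge0$, and put $B=\{u>0\}$. By (F3), the measure $\nu=u^{-1}I_B\,\sigma_u+\infty_{\Omega\setminus B}$ belongs to $\mathcal M$. We have $\int u^2d\nu=\langle\sigma_u,u\rangle<\infty$, and $\int u\varphi\,d\nu=\langle\sigma_u,\varphi\rangle$ for $\varphi\in V_\nu$. Thus $u=u_\nu$.

The set so described is closed and convex, and it is bounded by Remark 2 a). □

No sign condition is imposed on $f$ in the following lemma.

**4. LEMMA:** *Suppose that points are polar. Let $u\in\mathcal R$ be non-classical and let $T:V\to\mathbb R^p$ be an observation. Then there is $v\in V\setminus\{0\}$ such that*
$$u+v\in\mathcal R,\qquad u-v\in\mathcal R,\qquad Tv=0,\qquad v=0\ \text{ q.e. on }\{u=0\}.\quad\square$$

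*Proof:* 1. Let $u=u_\nu$ and $B=\{u\neq0\}$. Adding $\infty_{\Omega\setminus B}$ to $\nu$ does not change $u$, so we may assume $V_\nu\subset V_B$. If $\nu(B)=0$, then (1) gives $u=u_B$, which is excluded. As $\int u^2d\nu<\infty$, there is therefore $\varepsilon>0$ such that
$$S=\{|u|\ge3\varepsilon\}\quad\text{satisfies}\quad 0<\nu(S)<\infty .$$
Points being polar, $\nu$ is atomless on $S$. We split $S$ into Borel sets $S_0,\dots,S_p$ of positive measure.

2. For $h$ in the span of $I_{S_0},\dots,I_{S_p}$, let $v_h\in V_\nu$ solve
$$\mathcal E(v_h,\varphi)+\int v_h\varphi\,d\nu=\int h\varphi\,d\nu\quad\forall\varphi\in V_\nu. \tag{2}$$
The map $h\mapsto Tv_h$ is linear from a space of dimension $p+1$ to $\mathbb R^p$. We choose $h\ne0$ in its kernel with $|h|\le\varepsilon$, and put $v=v_h$. Then $Tv=0$ and $v\in V_B$.

3. Suppose that $v=0$. Let $\psi\in V\cap C_c(\Omega)$ with $0\le\psi\le3\varepsilon$. The function $\min(\psi,|u|)$ belongs to $V_\nu$ and equals $\psi$ on $S$, so (2) gives $\int\psi h\,d\nu=0$. By linearity and (F4), the finite signed measure $h\nu$ vanishes. This is absurd, so $v\neq0$.

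4. The function $\varphi=(v-\varepsilon)^+$ belongs to $V_\nu$. By (F2) and (2),
$$\mathcal E(\varphi)\le\mathcal E(v,\varphi)=\int(h-v)\varphi\,d\nu\le0 .$$
The same argument applies to $-v$. Hence $|v|\le\varepsilon$ q.e., and $|u\pm v|\ge2\varepsilon$ q.e. on $S$.

5. Let $\rho_\pm=1\mp h/(u\pm v)$ on $S$, let $\rho_\pm=1$ elsewhere, and put $\nu_\pm=\rho_\pm\nu$. By step 4, $\frac12\le\rho_\pm\le\frac32$ holds $\nu$-a.e. So $\nu_\pm\in\mathcal M$ and $V_{\nu_\pm}=V_\nu$. For $\varphi\in V_\nu$, equations (1) and (2) give
$$\mathcal E(u\pm v,\varphi)+\int(u\pm v)\varphi\,d\nu_\pm=\langle f,\varphi\rangle\pm\int h\varphi\,d\nu\mp\int h\varphi\,d\nu=\langle f,\varphi\rangle .$$
Thus $u\pm v=u_{\nu_\pm}$. □

**5. THEOREM:** *Suppose either that points are polar and $f\ge0$, or that we are in the elliptic case with $f$ arbitrary. For every $u\in\mathcal R$ and every observation $T$, there is a quasi-open set $A\subset\{u\ne0\}$ such that $Tu_A=Tu$.* □

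*Proof:* Let $B=\{u\ne0\}$. By Proposition 3 or Remark 2 c), the set
$$Y_0=\{y\in\mathcal R\cap V_B: Ty=Tu\}$$
is weakly compact, and it contains $u$. Let $(\ell_n)_{n\ge1}$ be dense in $V'$, and let $Y_n$ be the set of maximizers of $\ell_n$ on $Y_{n-1}$. These nested non-empty compact sets have a common point $y$.

If $y$ is not classical, Lemma 4 gives $v\ne0$ with $y\pm v\in Y_0$. Whenever $y\pm v\in Y_{n-1}$, the maximality of $\ell_n(y)$ forces $\ell_n(v)=0$, and then $y\pm v\in Y_n$. By induction all $\ell_n(v)$ vanish, so $v=0$, a contradiction.

Hence $y$ is classical, and it is the state of $A=B\cap\{y\ne0\}$. □

We come to the main result.

**6. THEOREM:** *The following statements are equivalent:*

a) *every point of $\Omega$ is polar;*

b) *for every load $f\ge0$, every $p$ and every observation $T:V\to\mathbb R^p$, the range $\{Tu_A:A\in\mathcal A\}$ is compact and convex;*

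c) *for every load $f\ge0$ and every observation $T:V\to\mathbb R^2$, this range is convex.* □

*Proof:* Under a), the range equals $T(\mathcal R)$ by Theorem 5, and Proposition 3 gives b). Clearly b) implies c).

Suppose now that $\{x\}$ is not polar. By (F1) and (F4), $\langle f,v\rangle=v(x)$ defines a non-zero load $f\ge0$. The state $U=u_\Omega$ satisfies $U(x)=\mathcal E(U)>0$. Take $\psi\ge0$ in $V$ with $\{\psi>0\}=\Omega\setminus\{x\}$, and let
$$Tu=(\mathcal E(u,\psi),\,u(x)).$$
The sets $\varnothing$ and $\Omega$ give the values $(0,0)$ and $(0,U(x))$.

Assume that a set $A$ gives their midpoint. Then $\langle\sigma_{u_A},\psi\rangle=0$, so the positive measure $\sigma_{u_A}$ is carried by $\{x\}$. Therefore $u_A$ is a multiple of $U$, namely $U/2$. This contradicts $\mathcal E(u_A)=\langle f,u_A\rangle$, so c) fails. □

Lyapunov's theorem for an atomless Borel vector measure on $\Omega$ is the case of order zero, with $\mu$ the total variation and $\Omega$ replaced by its support. Part a) below is the counterpart of Morris sequences, with equality at every step. Part b) decides which values are attained; its link with the obstacle problem is classical in optimal stopping.

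**7. COROLLARY:** *Suppose that points are polar and $f\ge0$.*

a) *For $A,B\in\mathcal O$ and $\alpha\in[0,1]$, there are $Z_n\in\mathcal O$ with $A\cap B\subset Z_n\subset A\cup B$ such that $u_{Z_n}\to\alpha u_A+(1-\alpha)u_B$ weakly and*
$$X(Z_n)=\alpha X(A)+(1-\alpha)X(B)\quad\text{for every }n .$$

b) *For $a\in\mathbb R^p$, let $\psi_a$ minimize $\frac12\mathcal E(\psi)-aT\psi$ over $\{\psi\in V:\psi\ge0\}$. A vector $y$ belongs to $X(\mathcal A)$ iff $ay\le\langle f,\psi_a\rangle$ for all $a\in\mathbb R^p$.* □

*Proof:* a) Let $u=\alpha u_A+(1-\alpha)u_B\in\mathcal R$. Take $\psi\ge0$ in $V$ with $\{\psi>0\}=A\cap B$. As $\psi\in V_A\cap V_B$, we have $\langle\sigma_u,\psi\rangle=0$.

Apply Theorem 5 to the observation $(T,\mathcal E(\cdot,\psi),\ell_1,\dots,\ell_n)$, where $(\ell_n)$ is dense in $V'$. We obtain classical states $y_n$ vanishing off $A\cup B$, with $Ty_n=Tu$ and $y_n\to u$ weakly. Moreover $\langle\sigma_{y_n},\psi+y_n\rangle=0$. So the measure $\sigma_{y_n}$ vanishes on $Z_n=\{\psi+y_n>0\}$, which gives $y_n=u_{Z_n}$.

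b) The optimality conditions for $\psi_a$ say that $\tau=\mathcal E(\psi_a,\cdot)-aT$ is nonnegative and that $\langle\tau,\psi_a\rangle=0$. For $u\in\mathcal R$,
$$aTu=\langle f,\psi_a\rangle-\langle\sigma_u,\psi_a\rangle-\langle\tau,u\rangle\le\langle f,\psi_a\rangle .$$
Equality holds for the state of $A=\{\psi_a>0\}$, because $\psi_a\in V_A$ and $\tau(A)=0$. Thus $a\mapsto\langle f,\psi_a\rangle$ is the support function of the compact convex set $X(\mathcal A)$. □

**8. THEOREM:** *In the elliptic case, the set $\{Tu_A:A\in\mathcal O,\ \mu(A)\le t\}$ is compact for every $f\in H^{-1}(\Omega)$, every observation $T$ and every $t\ge0$.* □

*Proof:* By Rellich's theorem and Fatou's lemma, $u\mapsto\mu(\{u\ne0\})$ is weakly lower semi-continuous on $\mathcal R$. So $\mathcal R_t=\{u\in\mathcal R:\mu(\{u\neq0\})\le t\}$ is weakly compact. By Theorem 5, the set in question is $T(\mathcal R_t)$. □

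One may ask whether the same set can serve two loads at once. For proportional loads this is Theorem 8. In the plane, under mild assumptions, there is no other case.

**9. THEOREM:** *Let $\Omega\subset\mathbb R^2$ be bounded, open and connected, and let $\mathcal E(u,v)=\int\nabla u\cdot\nabla v$ on $H^1_0(\Omega)$. Let $f_1,f_2\in L^2(\Omega)\cap C^\infty(\Omega)$ be linearly independent, with $f_1\ge0$, and write $u^1_A,u^2_A$ for the corresponding states. Then there are observations $T_1,T_2$, the second one scalar, such that $\{(T_1u^1_A,T_2u^2_A):A\in\mathcal A\}$ is not closed.* □

*Proof:* By Remark 2 c), it suffices to find $\nu\in\mathcal M$ and finitely many observed values of $(u^1_\nu,u^2_\nu)$ that no set reproduces.

1. *A circle.* The functions $U_j=u^j_\Omega$ are smooth, $U_1>0$, and $U_2/U_1$ is not constant. Let $\Gamma$ be a small circle centred at a point where the gradient of $U_2/U_1$ is non-zero. The restriction of $U_2/U_1$ to $\Gamma$ then has exactly two critical points, both non-degenerate.

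We parametrize $\Gamma$ by the angle $\theta$, and write
$$(a,b)=\int_0^{2\pi} ab\,d\theta,\qquad \|a\|_s^2=\sum_n(1+|n|)^{2s}|\hat a(n)|^2 .$$
An operator with a smooth kernel is called *smoothing*. Let $\mathcal H$ be the Hilbert transform, with multiplier $-i\operatorname{sgn}n$. It is antisymmetric, and its commutator with a smooth function is smoothing.

For $a\in H^{1/2}(\Gamma)$, let $Pa\in V$ have trace $a$ and be harmonic off $\Gamma$. The formula $(\Lambda a,b)=\mathcal E(Pa,Pb)$ defines a symmetric operator, coercive on $H^{1/2}(\Gamma)$. We claim that
$$\Lambda=2\mathcal H\partial_\theta+S_0\quad\text{with }S_0\text{ smoothing.}\tag{3}$$
The inner disc contributes $\mathcal H\partial_\theta$ to $\Lambda$, and so would the bounded harmonic extension of $a$ to the whole exterior. The difference between $Pa$ and that extension is harmonic in a fixed outer annulus and vanishes on $\Gamma$. By Schwarz reflection, $S_0$ maps $H^{1/2}$ boundedly into every $H^s$. Being symmetric, it has a Fourier matrix that decays rapidly in both indices, which proves (3). It follows that $\Lambda:H^{s+1}\to H^s$ is an isomorphism for every $s$.

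2. *The measure and the observations.* Let $\nu=\beta\,d\theta$ on $\Gamma$, with $\beta>0$, and let $k_j=\Lambda(U_j|_\Gamma)$. The traces $u_0,z_0$ of $u^1_\nu,u^2_\nu$ solve
$$(\Lambda+\beta)u_0=k_1,\qquad(\Lambda+\beta)z_0=k_2 .$$
They are smooth, and they tend in $C^3$ to the traces of $U_1,U_2$ as $\beta\to0$. For small $\beta$, therefore, $u_0>0$ and $\phi=z_0/u_0$ has exactly two critical points $\theta_1,\theta_2$, both non-degenerate. The value of $\beta$ will be fixed in step 4.

Treating $\phi$ as a multiplication operator, put
$$R=\Lambda\phi-\phi\Lambda,\qquad M=\tfrac12(\phi R-R\phi)=\phi\Lambda\phi-\tfrac12(\phi^2\Lambda+\Lambda\phi^2).$$
By (3), $R=2\phi'\mathcal H+S_1$ with $S_1$ smoothing. Hence the symmetric operator $M$ is smoothing. Neither $R$ nor $M$ changes when $\Lambda$ is replaced by $\Lambda+\beta$.

Let $\delta\in V$ be the distance to $\Gamma\cup\partial\Omega$, and let $a_0=\phi^2k_1-2\phi k_2+2Mu_0$. We call a set $A$ *matching* if the six numbers
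$$\mathcal E(u^1,\delta),\qquad (u^1,1),\quad(u^1,k_1),\quad(u^1,\Lambda u_0),\quad(u^1,a_0),\qquad(u^2,k_2)$$
are the same for $(u^1_A,u^2_A)$ as for $(u^1_\nu,u^2_\nu)$. Let $A$ be matching, let $u,z$ be the traces of its two states, and put $w=u-u_0$. Note that $w$ has mean zero. No constant below depends on $A$.

3. *Reduction to $\Gamma$.* The measure $f_1+\Delta u^1_A$ is nonnegative by Proposition 3. The first observation shows that it annihilates $\delta$, so it is carried by $\Gamma$. Thus $u^1_A\ge0$ is superharmonic on the two components of $\Omega\setminus\Gamma$. Its trace is not zero, so it is positive on both.

Consequently $A$ contains $\Omega\setminus\Gamma$ up to a polar set, and each $U_j-u^j_A$ is harmonic off $\Gamma$. Let $W$ be the space of traces of $V_A$, which is stable under multiplication by smooth functions. Then $u,z\in W$ and
$$(\Lambda u,b)=(k_1,b),\qquad(\Lambda z,b)=(k_2,b)\qquad\forall b\in W.\tag{4}$$
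Using (4) and $(w,k_1)=(w,\Lambda u_0)=0$, we get
$$(\Lambda w,w)=(k_1,u_0)-(\Lambda u_0,u_0)=\beta(u_0,u_0).\tag{5}$$
Hence $w\ne0$, and $\|w\|_{1/2}\le c\sqrt\beta$ with $c$ independent of small $\beta$.

4. *A lower bound for $u\mathcal Hw$.* Let $w_+=\sum_{n\ge1}\hat w(n)e^{in\theta}$. Then $w\mathcal Hw=2\operatorname{Im}(w_+^2)$. We apply the Cauchy–Schwarz inequality to each Fourier coefficient of $w_+^2$, and use $(k+l)^{-5}\le k\,l^{-6}$ for $1\le l\le k$. With absolute constants, this gives
$$\|w\mathcal Hw\|_{-3}^2\le c\sum_{k,l\ge1}(k+l)^{-5}|\hat w(k)|^2|\hat w(l)|^2\le c\,\|w\|_{1/2}^2\,\|w\|_{-3}^2 .$$
Since $1/u_0$ stays bounded in $C^3$ as $\beta\to0$, we obtain
$$\|w\|_{-3}=\|\mathcal Hw\|_{-3}\le c\|u_0\mathcal Hw\|_{-3}\le c\|u\mathcal Hw\|_{-3}+c'\sqrt\beta\,\|w\|_{-3},$$
with $c,c'$ independent of small $\beta$. We now fix $\beta$ so small that also $c'\sqrt\beta\le\frac12$. Then
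$$\|w\|_{-3}\le2c\,\|u\mathcal Hw\|_{-3}.\tag{6}$$

5. *The function $e=z-\phi u$.* It belongs to $W$, and (4) gives
$$(\Lambda e,e)=(k_2,z)-2(\phi k_2,u)+(\phi^2k_1,u)+(Mu,u).$$
The same computation with $\Lambda+\beta$ shows that the right side vanishes at $(u_0,z_0)$, because $z_0=\phi u_0$. We subtract and use $(z-z_0,k_2)=(w,a_0)=0$ to get
$$(\Lambda e,e)=(Mw,w)\le c\|w\|_{-4}^2 .\tag{7}$$
Furthermore $k_2-\phi k_1=Ru_0$, so (4) also gives
$$(\Lambda e,b)=(k_2-\phi k_1-Ru,b)=-(Rw,b)\qquad\forall b\in W.\tag{8}$$

6. *An upper bound for $u\mathcal Hw$.* Let $\psi$ be smooth and take $b=\psi u$ in (8). By (5), $\|u\|_{1/2}$ is bounded, so $\|\psi u\|_{1/2}\le c\|\psi\|_2$. With (7) we find
$$2\,|(u\mathcal Hw,\phi'\psi)|=|(\Lambda e,\psi u)+(S_1w,\psi u)|\le c\|w\|_{-4}\|\psi\|_2 .$$

Fix smooth functions $\chi_1,\chi_2$ with $\chi_i(\theta_j)$ equal to $1$ if $i=j$ and to $0$ otherwise. The zeros of $\phi'$ are simple, so every smooth $\chi$ can be written
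$$\chi=\phi'\psi+\chi(\theta_1)\chi_1+\chi(\theta_2)\chi_2,\qquad\|\psi\|_2\le c\|\chi\|_3,$$
with $\psi$ smooth. The estimate follows from the formula $g(t)/t=\int_0^1g'(st)\,ds$, valid when $g(0)=0$. For the two remaining terms,
$$(u\mathcal Hw,\chi_i)=(\mathcal Hw,u_0\chi_i)+\tfrac12\big((\chi_i\mathcal H-\mathcal H\chi_i)w,w\big).$$
This is at most $c\|w\|_{-4}$ in modulus, since the commutator is smoothing and $\|w\|_0$ is bounded. Altogether,
$$\|u\mathcal Hw\|_{-3}\le c\|w\|_{-4}.\tag{9}$$

7. By (6) and (9), there is $c_0$ such that $\|w\|_{-3}\le c_0\|w\|_{-4}$ for every matching set. Choose an integer $N>c_0$, and add the observations $(u^1,\cos n\theta)$ and $(u^1,\sin n\theta)$ for $1\le n\le N$. A set reproducing these as well would satisfy $\|w\|_{-4}\le N^{-1}\|w\|_{-3}$. Hence $w=0$, which contradicts (5). □

## 3. DIRICHLET SET FUNCTIONS AND VECTOR OPTIMIZATION

Consider laminar flow along a duct whose cross-section $A$ is to be chosen in a bounded plane region $\Omega$. The axial velocity is the state $u_A$ for the Laplacian and $f=1$. Suppose that flow rates $r_1,\dots,r_p$ are wanted through given zones $\Omega_1,\dots,\Omega_p$. One then tries to make all the deviations
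$$\Big|\int_{\Omega_i}u_A\,dx-r_i\Big|,\qquad i=1,\dots,p,$$
small, possibly with a bound on the area of $A$. These criteria are neither monotone in $A$ nor linear in $u_A$. We treat a general class of such problems.

As in [12], let $C$ be a closed convex pointed cone with $\mathbb R^q_+\subset C\subset\mathbb R^q$, and let $C^*$ be its positive polar. For $\mathcal D\subset\mathcal O$ and $F:\mathcal O\to\mathbb R^q$, put $E(\mathcal D)=F(\mathcal D)$ and consider
$$(\mathrm P)\qquad C\text{-min}\,\{F(A):A\in\mathcal D\}.$$
A set $A^*\in\mathcal D$ is *$C$-minimal* if no $A\in\mathcal D$ satisfies $F(A^*)\in F(A)+C\setminus\{0\}$. It is *properly $C$-minimal* if it minimizes $aF$ on $\mathcal D$ for some $a\in\operatorname{int}C^*$. The set of properly $C$-minimal values is written $pC\text{-min}\,E(\mathcal D)$. Maximality is defined symmetrically.

**10. THEOREM** (existence): *Assume the hypotheses of Theorem 5. Let $Q\subset\mathbb R^p$ be closed and let $t\in[0,+\infty]$, with $t=+\infty$ outside the elliptic case. Suppose that*
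$$\mathcal D=\{A\in\mathcal O: Tu_A\in Q,\ \mu(A)\le t\}$$
*is not empty. Let $F(A)=\Phi(Tu_A)+J(u_A)$, where $\Phi:\mathbb R^p\to\mathbb R^q$ is continuous and each component of $J:V\to\mathbb R^q$ is concave and weakly sequentially continuous. Then:*

a) *for every $a\in\operatorname{int}C^*$, the function $aF$ attains its minimum on $\mathcal D$;*

b) *for every $A\in\mathcal D$ there is a $C$-minimal $A^*\in\mathcal D$ with $F(A)\in F(A^*)+C$;*

c) *if $J=0$, then $E(\mathcal D)$ is compact.* □

*Proof:* The set $Y=\{u\in\mathcal R:Tu\in Q,\ \mu(\{u\ne0\})\le t\}$ is weakly compact, by Proposition 3 or the proof of Theorem 8. So
$$\tilde E=\{\Phi(Tu)+J(u):u\in Y\}$$
is compact, and it contains $E(\mathcal D)$.

Let $u\in Y$. Each $J_i$ is concave and norm continuous, so it has a supergradient $j_i\in V'$ at $u$. Theorem 5, applied to $(T,j_1,\dots,j_q)$, gives $A\in\mathcal D$ with $Tu_A=Tu$ and
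$$J_i(u_A)\le J_i(u)+\langle j_i,u_A-u\rangle=J_i(u).$$
Hence $\tilde E\subset E(\mathcal D)+C$. If $J=0$, we even have $\tilde E=E(\mathcal D)$, which proves c).

The inclusion shows that every $C$-minimal point of $\tilde E$ belongs to $E(\mathcal D)$. For $a\in\operatorname{int}C^*$, the minimizers of $y\mapsto ay$ on $\tilde E$, and those on $\tilde E\cap(F(A)-C)$, exist and are $C$-minimal in $\tilde E$. This proves a) and b). □

We turn to duality. Let $K\subset\mathbb R^m$ be a closed convex cone, and let $\Phi:\mathbb R^p\to\mathbb R^q$ and $\Psi:\mathbb R^p\to\mathbb R^m$ be continuous. We assume that $\Phi$ is $C$-convex, that is,
$$\alpha\Phi(x)+(1-\alpha)\Phi(x')\in\Phi(\alpha x+(1-\alpha)x')+C\qquad\forall x,x'\in\mathbb R^p,\ \alpha\in[0,1],$$
and likewise that $\Psi$ is $K$-convex. We set
$$F(A)=\Phi(Tu_A),\qquad G(A)=\Psi(Tu_A),\qquad\mathcal D=\{A\in\mathcal O:G(A)\in-K\}.$$
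Slater's condition means that $G(A_0)\in-\operatorname{int}K$ for some $A_0\in\mathcal O$. The dual problem is
$$(\mathrm D)\qquad C\text{-max}\,D^*,$$
where
$$D^*=\{y\in\mathbb R^q:\exists a\in\operatorname{int}C^*,\ \exists b\in K^*,\ ay\le aF(A)+bG(A)\ \ \forall A\in\mathcal O\}.$$

**11. THEOREM** (duality): *With $F$, $G$ and $\mathcal D$ as just defined, suppose that points are polar, that $f\ge0$ and that Slater's condition holds. Then $E(\mathcal D)+C$ is closed and convex, and*
$$pC\text{-min}\,E(\mathcal D)=C\text{-max}\,D^*\ne\varnothing .$$
*A set $A^*\in\mathcal D$ is properly $C$-minimal iff there are $a\in\operatorname{int}C^*$ and $b\in K^*$ such that $A^*$ minimizes $aF+bG$ on $\mathcal O$ and $bG(A^*)=0$.* □

*Proof:* 1. By Theorem 6, $X(\mathcal O)$ is compact and convex. So is its subset $X(\mathcal D)$, defined by $\Psi(x)\in-K$. Hence $E(\mathcal D)$ is compact and non-empty, $E(\mathcal D)+C$ is closed and convex, and properly $C$-minimal sets exist.

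For $a\in\operatorname{int}C^*$, the Lagrange duality theorem for convex programs under Slater's condition (Section 8.6 in [14]) applies on $X(\mathcal O)$. It gives
$$\min_{\mathcal D}aF=\max_{b\in K^*}\min_{\mathcal O}(aF+bG).$$
As $bG\le0$ on $\mathcal D$, the last assertion of the theorem follows. So does the formula
$$D^*=\{y:\exists a\in\operatorname{int}C^*,\ ay\le\min_{\mathcal D}aF\}.$$
The rest follows the pattern of Proposition 13 in [12].

2. Let $y\in pC\text{-min}\,E(\mathcal D)$. Then $y\in D^*$. For $c\in C\setminus\{0\}$ and any $a\in\operatorname{int}C^*$, we have $a(y+c)>ay\ge\min_{\mathcal D}aF$. So $y+c\notin D^*$, and $y$ is $C$-maximal in $D^*$.

3. A point $z\notin E(\mathcal D)+C$ can be strictly separated from that set, which gives $a\in C^*$ with $az<\min_{\mathcal D}aF$. Since $E(\mathcal D)$ is compact, the inequality survives a small move of $a$ into $\operatorname{int}C^*$. Thus the open complement of $E(\mathcal D)+C$ lies in $D^*$, and it contains no $C$-maximal point of $D^*$.

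Any $y\in C\text{-max}\,D^*$ is therefore of the form $F(A)+c$ with $A\in\mathcal D$ and $c\in C$. Take $a\in\operatorname{int}C^*$ with $ay\le\min_{\mathcal D}aF$. Then $ac\le0$, so $c=0$ and $A$ is properly $C$-minimal. □

**12. Remarks:** a) Unlike the duals in [12], problem (D) is not intersected with the range $E(\mathcal D)$. Every dual optimal value is the value of a set.

b) The finiteness of the number of observations is essential. If $f\ge0$ and $f\ne0$, then $u_\Omega/2$ belongs to $\mathcal R$. By Remark 2 a), it is the state of no set. □

## 4. CONCLUSION

For coercive regular symmetric Dirichlet forms and nonnegative loads, Lyapunov's theorem holds exactly when points are polar. In the elliptic case its compactness part holds for any single load and under an upper bound on the volume. These facts give cone-optimal sets for criteria with no monotonicity and, for convex problems with a nonnegative load and Slater's condition, a duality in which all optimal values are attained. Two loads already destroy compactness in the plane.

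The sets obtained are quasi-open, and no further regularity is claimed. We have not settled the case of two loads in dimension three or more, nor that of sign-changing loads for general Dirichlet forms.
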